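# Arbitrarily Many and Arbitrarily Degenerate Optimal Controls for a Fixed Non-Linear Parabolic Boundary Control System

Claude

*Autonomous unpublished manuscript*

**Summary:** We study terminal tracking for the one-dimensional heat equation with boundary condition $z_\xi=u-\varphi(z)$, $|u|\le1$. The horizon, the Tikhonov parameter $\nu>0$ and the monotone function $\varphi$ are fixed. We assume that $\varphi$ is smooth with non-zero curvature near one specified temperature, which holds for the Stefan–Boltzmann law. Only the target is varied, with no bound on its size. After partial minimization and rescaling, the objective can then be made $C^k$-close on a cube to any smooth function of finitely many variables, with the same Taylor polynomials at finitely many points. Hence every finite number of optimal controls occurs, and so do minima of arbitrarily high order of degeneracy. If the boundary temperature is tracked as well, every non-empty compact subset of the line occurs, up to a bi-Lipschitz map, as the set of optimal controls.

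**AMS 2020 Subject Classification:** Primary: 49K20, 49K40; Secondary: 45D05, 90C26

**Key words:** Higher order optimality conditions, non-uniqueness, semilinear parabolic equation, weakly singular integral equation.

## 1. Introduction

Goldberg and Tröltzsch [6] derived second order conditions for control problems governed by weakly singular Hammerstein equations and applied them to boundary control of the heat equation. Conditions of this kind have since become a standard hypothesis in the stability theory and numerical analysis of non-convex control problems, see [3], [11]. They are usually assumed rather than verified. This raises the question of how non-convex such a problem can be when the equation is fixed and only the target varies. Can there be many optimal controls, or infinitely many? Is there an order at which optimality conditions always decide?

For semilinear elliptic problems, Ahmad Ali, Deckelnick and Hinze [1] obtain uniqueness when the adjoint state is small, while Pighin [8] finds targets with two global minimizers. Christof and Hafemeyer [4] prove non-uniqueness for a large class of non-affine control-to-state maps, if a desired state and a desired control may both be chosen. These results provide at least two solutions. We know of none that prescribes their number, their degeneracy or the shape of the solution set. We shall do this for the example of [6], extended by a second tracking term in the case of infinite solution sets.

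The problem is to minimize

$$J(u)=\frac12\int_0^1(z(T,\xi)-q(\xi))^2d\xi+\frac\mu2\int_0^T(z(t,1)-x_d(t))^2dt+\frac\nu2\int_0^Tu^2dt \tag{1.1}$$

over $U_{ad}=\{u\in L_\infty(0,T): |u|\le1\}$, subject to

$$z_t=z_{\xi\xi},\quad z(0,\xi)=0,\quad z_\xi(t,0)=0,\quad z_\xi(t,1)=u(t)-\varphi(z(t,1)). \tag{1.2}$$

The numbers $T>0$, $\nu>0$, $\mu\ge0$ are arbitrary but fixed. For $\mu=0$ this is problem (4.1–2) of [6] with $g=u-\varphi(z)$. We assume throughout:

**(A1)** $\varphi\in C^2(\mathbb R)$ is non-decreasing and $\varphi(0)=0$.

Put $x(t)=z(t,1)$, $w=u-\varphi(x)$, and

$$G(\xi,t)=(\pi t)^{-1/2}\sum_{l\in\mathbb Z}e^{-(1-\xi-2l)^2/(4t)},\qquad G(t)=G(1,t).$$

Then (1.2) amounts to

$$x(t)=(Kw)(t)=\int_0^tG(t-t')w(t')dt',\qquad z(T,\cdot)=Sw=\int_0^TG(\cdot,T-t)w(t)dt .$$

The states exist, are unique and are uniformly bounded, and $J$ is weakly lower semicontinuous on $U_{ad}$, cf. [11]. Let $\bar z,\bar x,\bar w$ belong to $u\equiv1$. Our second standing assumption is:

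**(A2)** $\varphi$ is of class $C^\infty$ near $\bar x(T)$, and $\gamma=\varphi''(\bar x(T))\ne0$.

Since $\bar x(T)>0$, this holds for $\varphi(z)=|z|^3z$, $z^3$ and $e^z-1$, for every $T$. By local parabolic regularity, $\bar x$ is smooth near $T$ and $\bar z(T,\cdot)\in C^\infty[0,1]$.

Let $Q=[-1,1]^n$ and $Q'=[-6,6]^n$. A *reduction* consists of a continuous linear map $\Pi:L_1(0,T)\to\mathbb R^n$ with $\Pi U_{ad}=Q'$ and of numbers $J_*\in\mathbb R$, $c>0$. We call $\{u\in U_{ad}:\Pi u=\theta\}$ the *fibre* over $\theta$ and require:

**(R1)** For $\theta\in Q$ the fibre contains a control $u_\theta$ such that $J(u)\ge J(u_\theta)+\frac\nu4\|u-u_\theta\|_2^2$ on the whole fibre. The map $\theta\mapsto u_\theta$ is Lipschitz into $C[0,T]$.

**(R2)** Each $u\in U_{ad}$ with $\Pi u\in Q$ is joined to $u_{\Pi u}$ by a path in its fibre along which $J$ does not increase. The path depends continuously on $u$ in $L_2$.

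The *reduced objective* is

$$j(\theta)=c^{-1}\big(\min\{J(u):u\in U_{ad},\ \Pi u=\theta\}-J_*\big),\qquad\theta\in Q'.$$

By (R1), $\theta\mapsto u_\theta$ is bi-Lipschitz into every $L_p$. For $\theta\in\operatorname{int}Q$, the control $u_\theta$ is locally optimal, in any of these norms, exactly when $\theta$ is a local minimizer of $j$.

Our main results hold under (A1), (A2) and $\nu>0$, and are proved in Section 4.

* For $\mu=0$, a smooth target $q$ can be chosen so that $j$ is $C^k$-close on $Q$ to a given smooth function and has the same Taylor polynomials at finitely many given points (Theorem 2). Thus any finite number of optimal controls occurs, and no expansion of fixed order decides local optimality (Corollary 1).
* For $\mu>0$ and $n=1$, the targets $q,x_d$ can be chosen so that $j$ equals a given smooth function on an interval (Theorem 3). The optimal controls may therefore form an arc or a Cantor set (Corollary 2).

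The targets we construct are very large.

Write $q=\bar z(T,\cdot)-\hat q$ and $\omega=\mu(\bar x-x_d)$. Up to a constant, $J$ becomes

$$J_\psi(u)=\tfrac12\|S(w-\bar w)\|_2^2+\tfrac\mu2\|x-\bar x\|_2^2+\tfrac\nu2\|u\|_2^2+\int_0^T\psi w\,dt \tag{1.3}$$

with $\psi=S^*\hat q+K^*\omega$. Its gradient is $\nu u+y$, where

$$y+K^*(\varphi'(x)y)=\psi+S^*S(w-\bar w)+\mu K^*(x-\bar x). \tag{1.4}$$

In Sections 2 and 3 we treat $\psi$ as free. For $\mu=0$ it is not free: by Müntz's theorem [2], the range of $S^*$ is not even dense. We overcome this by working in a thin layer before $t=T$, where the rod behaves like a half-line. The corresponding difference between rod and half-line is known from controllability theory [7].

Three ideas are borrowed. The realization of jets through linear independence of products was used by Poláčik [10] for parabolic dynamics. Degenerating to a finite model and restoring exactness topologically follows Colin de Verdière [5]. The decomposition of polynomials into ridge functions is classical [9].

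We write $P$ for the projection of $\mathbb R$ onto $[-1,1]$, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L_p$-norm.

## 2. A Model Problem

Let $1\le n<N$. For $n<i\le N$ we are given vectors $b_i\in\mathbb R^n$ and functions $\rho_i\in C^2(\mathbb R)$ with

$$|b_i|_1\le\tfrac1{24},\qquad \operatorname{supp}\rho_i\subset[-\tfrac12,\tfrac12],\qquad\|\rho_i\|_{C^1}\le\tfrac1{8N}. \tag{2.1}$$

For all other indices put $\rho_i=0$. Let $\ell_i$ be the inverse of the increasing function $r\mapsto r+\rho_i(r-1)$, and set

$$p_i(\sigma)=-\int_{-1/2}^\sigma(\sigma-\sigma')\rho_i(\sigma')d\sigma',\qquad F_\rho(\theta)=\sum_{i>n}p_i(b_i\cdot\theta).$$

Define the symmetric $N\times N$ matrix $A$ by

$$\tfrac12m^TAm=-\tfrac14|\theta|^2+\sum_{i>n}\big((b_i\cdot\theta)^2-m_i\,b_i\cdot\theta\big),\qquad\theta=(m_1,\dots,m_n). \tag{2.2}$$

The model functional acts on $N$ measurable functions $v_i:[-3,3]\to[-1,1]$:

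$$J^0(v)=\sum_{i=1}^N\int_{-3}^3\big(\tfrac12v_i^2+\ell_iv_i\big)dr+\tfrac12m^TAm,\qquad m_i=\int_{-3}^3v_i\,dr .$$

**Lemma 1:** *The minimum of $J^0$ subject to $(m_1,\dots,m_n)=\theta$ is at least $c_\rho+F_\rho(\theta)$ on $Q'$, with equality on $Q$. The constant $c_\rho$ depends continuously on the $\rho_i$.*

**Proof:** The minimum $H_i(\sigma)$ of $\int(\frac12v^2+(\ell_i-\sigma)v)\,dr$ over $|v|\le1$ is attained at $v=P(\sigma-\ell_i)$. Let $M_i(\sigma)$ be the integral of this function. Then $H_i'=-M_i$, and $M_i'(\sigma)$ is the length of $\{r\in[-3,3]:|\sigma-\ell_i(r)|<1\}$. For $|\sigma|\le\frac12$ this length is $2+\rho_i(\sigma)$. Since $M_i(-\frac12)=-1$,

$$M_i(\sigma)=2\sigma-p_i'(\sigma),\qquad H_i(\sigma)=\text{const}-\sigma^2+p_i(\sigma)\qquad(|\sigma|\le\tfrac12). \tag{2.3}$$

Thus an index $i>n$ contributes $H_i(b_i\cdot\theta)+(b_i\cdot\theta)^2=\text{const}+p_i(b_i\cdot\theta)$.

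For $i\le n$ the function $M_i$ is odd and $M_i'\le2$, so $H_i(\sigma)\ge H_i(0)-\sigma^2$ for all $\sigma$. If $m_i=\theta_i$, then

$$\int\big(\tfrac12v_i^2+\ell_iv_i\big)dr\ge H_i(\theta_i/2)+\theta_i^2/2\ge H_i(0)+\theta_i^2/4,$$

and equality is attained when $|\theta_i|\le1$. The terms $\theta_i^2/4$ cancel against (2.2). ■

The next lemma shows that the weakly singular kernel can produce any interaction matrix. Put $G_0(s)=(\pi s)^{-1/2}$ for $s>0$ and $G_0(s)=0$ otherwise. Let $s_i=i+1$ for $i\le N$.

**Lemma 2:** *There is $Y\in C_c^\infty(N+2,N+3)$, a finite sum of functions of constant sign with disjoint supports, such that*

$$A(s,s'):=-\gamma\int Y(t)\,G_0(t-s)\,G_0(t-s')\,dt$$

*satisfies $A(s_i,s_j)=A_{ij}$ for $i,j\le N$.*

**Proof:** We first show that the functions $(t-s_i)^{-1/2}(t-s_j)^{-1/2}$, $i\le j$, are linearly independent on $(N+2,N+3)$. A linear relation extends analytically to $t>s_N$. It has the form

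$$a(t-s_N)^{-1}+(t-s_N)^{-1/2}f_1(t)+f_2(t)=0,$$

where $f_1=\sum_{i<N}a_i(t-s_i)^{-1/2}$ and $f_2$ are analytic near $s_N$. Separating integer and half-integer powers of $t-s_N$ gives $a=0$ and $f_1=f_2=0$. The $a_i$ vanish because the singularities of the terms of $f_1$ are distinct. Induction on $N$ applies to $f_2$.

Hence there are points $t_l$ in this interval for which the matrices $(G_0(t_l-s_i)G_0(t_l-s_j))_{i,j}$ form a basis of the symmetric matrices. Their averages against sufficiently narrow non-negative bumps still form a basis. Expand $-A/\gamma$ in it. ■

## 3. Reduction of (1.3) to the Model Problem

Fix $n,N,b_i$, and hence $A$ and $Y$. Fix also $k\ge2$ and a bound for the norms $\|\rho_i\|_{C^k}$. Given a small tolerance $\kappa>0$, we shall choose a small $\delta$, then a large $c_*$, and finally a small $h=\epsilon^2$. These choices are uniform in the $\rho_i$. Constants $C$ are independent of $\kappa,\delta,c_*,h$. Constants $C_\delta$ may depend on $\delta$ as well.

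**Construction of $\psi$.** Let $L=N+4$ and $t_0=T-Lh$. We use the time $s=(t-t_0)/h$ and write $v(s)=u(t)$ on $[0,L]$.

Choose additional points $s_{N+1},\dots,s_{N'}$ in $(N+1,N+3)\setminus\operatorname{supp}Y$ with the following property. The function $v^0:[0,L]\to\{\pm1\}$ which starts with $1$ and changes sign exactly at $s_1,\dots,s_{N'}$ satisfies $v^0Y\le0$. For all $i\le N'$ write $A_{ij}=A(s_i,s_j)$ and $(Am)_i=\sum_{j\le N}A_{ij}m_j$. Put

$$\delta_i=\delta,\ \ B_i=3\quad(i\le N),\qquad\delta_i=\delta^2,\ \ B_i=3+6\sum_{j\le N}|A_{ij}|\quad(i>N).$$

On the window $W_i=\{s_i+v^0(s_i-0)\,\delta_ir:|r|\le B_i\}$ we use the coordinate $r$, in which $v^0=-\operatorname{sgn}r$. Restrictions to $W_i$, regarded as functions of $r$, carry the index $i$. We define

$$m_i=\int_{-3}^3v_i\,dr\quad(i\le N),\qquad \Pi u=(m_1,\dots,m_n).$$

Let $W_i'$ be the $\delta^3$-neighbourhood of $W_i$, and let $W,W'$ be the respective unions. For small $\delta$, the set $W'$ stays away from $\operatorname{supp}Y$, so $A(s,s')$ is smooth on $W'\times W'$ with bounds independent of $\delta$.

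Let $\mathcal A$ be the integral operator on $[0,L]$ with kernel $A(s,s')$, and put $C_1=1+2\sup_s\int_0^L|A(s,s')|ds'$. Extend the profiles $\ell_i$ on the $W_i$ to a function $\ell$ on $(-\infty,L]$. We do this smoothly and independently of the $\rho_i$, so that $|\ell|\le C_1/\delta$ and

$$-v^0\ell\ge B_i\ \text{ on }W_i'\setminus W_i,\qquad -v^0\ell=C_1/\delta\ \text{ on }[0,L]\setminus W',\qquad \ell=\ell(L)\ \text{ for }s\le-1 .$$

The function $\ell^0=-\delta^{-1}\mathcal A(v^0-1)$ is defined and smooth for all $s\le L$, and vanishes for $s\ge N+3$.

Let $\chi$ be smooth and non-increasing, with $\chi=1$ for $s\le0$ and $\chi=0$ for $s\ge1$. Regarding functions of $s$ as functions of $t$, put

$$\psi_0=\nu\ell+\nu\big(1-\chi(s+1)\big)\Big\{\ell^0+\frac{Y+K^*(\varphi'(\bar x)Y)}{h\delta}\Big\}-c_*\chi(s)G(T-t). \tag{3.1}$$

We consider $\psi=\psi_0+E$, where $E$ is any smooth function with

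$$|E|\le h\ \text{ on }[0,T],\qquad|d^lE/ds^l|\le h\ \text{ for }0\le s\le L,\ l\le k. \tag{3.2}$$

All estimates below are uniform in $E$. With $\beta=\varphi'(x)$, we split the solution of (1.4) as

$$y=y_1-c_*\Gamma,\qquad \Gamma=(I+K^*\beta)^{-1}\big(\chi\,G(T-\cdot)\big).$$

**Lemma 3:** *For large $c_*$ and small $h$, every $u\in U_{ad}$ satisfies $\nu u+y\le-\nu$ on $[0,t_0]$. Moreover $\Gamma\ge0$, and $\Gamma=0$ for $s\ge1$.*

**Proof:** We have $0\le\beta\le\bar\beta$ with a fixed $\bar\beta$. The Neumann series gives

$$\big|\big((I+K^*\beta)^{-1}f-f\big)(t)\big|\le C\int_t^T(t'-t)^{-1/2}|f(t')|dt'. \tag{3.3}$$

Thus $\Gamma=0$ for $s\ge1$. For $0\le s\le1$, monotonicity of $\chi$ gives $|\Gamma-\chi G(T-t)|\le C\epsilon\chi G(T-t)$, so $\Gamma\ge0$ there.

Let $G_R$ be the boundary value of the Green's function with constant Robin coefficient $\bar\beta$, and let $K_R$ be the associated convolution. Its eigenfunction expansion shows $G_R>0$, and $G_R=G-\bar\beta\,G*G_R$. Hence $G_R(t)\ge c_0t^{-1/2}$ on $(0,T]$ with some $c_0>0$. The function $\Gamma_0=(I+K^*\beta)^{-1}G(T-\cdot)$ solves

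$$\Gamma_0=G_R(T-\cdot)+K_R^*((\bar\beta-\beta)\Gamma_0),$$

and so $\Gamma_0\ge c_0(T-t)^{-1/2}$. For $t\le t_0$, (3.3) yields

$$|\Gamma-\Gamma_0|\le C\int_{t_0}^T(t'-t)^{-1/2}(T-t')^{-1/2}dt'\le C\epsilon\,(T-t)^{-1/2}.$$

Therefore $\Gamma\ge\frac12c_0(T-t)^{-1/2}$ on $[0,t_0]$.

The right-hand side of the equation for $y_1$ has three parts. The first is bounded by $C_\delta$. The second is bounded by $C_\delta/\epsilon$ and supported in $s\ge-1$. The third is $\nu Y/(h\delta)$, which has $L_1(0,T)$-norm at most $C_\delta$ and is supported in $s\ge2$. By (3.3), $|y_1|\le C_\delta(T-t)^{-1/2}$ on $[0,t_0]$. A large $c_*$ gives the assertion. ■

**The equations in the layer.** Now let $u=1$ on $[0,t_0]$ and write $x=\bar x+\epsilon X$. Denote by $K_\epsilon$ the Volterra operator on $[0,L]$ with kernel $\epsilon G(h(s-s'))$, and by $M_\epsilon$ the integral operator with kernel $\epsilon G(h(2L-s-s'))$. In the layer, $K=\epsilon K_\epsilon$ and $S^*S=\epsilon M_\epsilon$.

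Both kernels are bounded by $C|s-s'|^{-1/2}$. The kernel of $K_\epsilon$ differs from $G_0(s-s')$ by a smooth function which is $O(\epsilon)$ together with all its derivatives. Let $K_0$ have the kernel $G_0(s-s')$.

Set $y_1=\nu\big(\ell+\ell^0+Y/(h\delta)+\zeta\big)$. The state equation and (1.4) become

$$\begin{aligned}X&=K_\epsilon(w-\bar w),\qquad w-\bar w=v-1-\varphi(\bar x+\epsilon X)+\varphi(\bar x),\\
\zeta&=-\frac1\delta K_\epsilon^*\Big(Y\,\frac{\varphi'(\bar x+\epsilon X)-\varphi'(\bar x)}{\epsilon}\Big)-\epsilon K_\epsilon^*\big(\varphi'(x)(\ell+\ell^0+\zeta)\big)\\&\qquad+\nu^{-1}\big(\epsilon M_\epsilon(w-\bar w)+\mu hK_\epsilon^*X+E\big).\end{aligned} \tag{3.4}$$

Only values of $\varphi$ near $\bar x(T)$ occur here. By (A2), the system is a perturbation of order $C_\delta\epsilon$ of

$$X=K_0(v-1),\qquad\zeta=-\delta^{-1}\gamma K_0^*(YX)=\delta^{-1}\mathcal A(v-1).$$

It is solved by contraction for $\|v\|<2$. Its linearization involves only bounded multipliers and the above integral operators, which are also bounded on $L_2$. Hence

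$$y_1/\nu=\ell+Y/(h\delta)+\delta^{-1}\mathcal A(v-v^0)+R^1(v), \tag{3.5}$$

where both $\|R^1(v)\|$ and the Lipschitz constant of $R^1$ in $L_2(0,L)$ are at most $C_\delta\epsilon$.

Let $\mathcal V$ be the set of admissible controls with $u=1$ on $[0,t_0]$ and $v=v^0$ outside $W'$. For such controls, and likewise for those with only $\|v\|<2$, we define $R(v)$ by

$$y/\nu=\ell+(Am)_i+R(v)\quad\text{on }W_i'. \tag{3.6}$$

**Lemma 4:** *For small $\delta$ and subsequently small $h$ the following holds.*

(i) *Given $u\in U_{ad}$, let $\tilde u\in\mathcal V$ agree with $u$ on $W'$. Then $J_\psi(u)\ge J_\psi(\tilde u)+\nu\|u-\tilde u\|_1$.*

(ii) *$\|R(v)\|\le\kappa$ on $\mathcal V$.*

(iii) *$J_\psi$ is strongly convex in $L_2$, with modulus $\nu/2$, on the intersection of $\mathcal V$ with any fibre.*

**Proof:** (i) First move $u$ linearly to $1$ on $[0,t_0]$ and apply Lemma 3. Then move $v$ linearly to $v^0$ outside $W'$. On that set $-v^0(\nu u+y)\ge\nu$. This follows from (3.5), the choice of $C_1$, the sign conditions $v^0Y\le0$ and $\Gamma\ge0$, and $v^0=1$ on $[0,1]$.

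(ii) On $W_i'\times W_j'$ we have $A(s,s')=A_{ij}+O(\delta)$. The set $W'\setminus\bigcup_{j\le N}W_j$ has measure $O(\delta^2)$. Thus $R-R^1=O(\delta)$.

(iii) Let $d$ be the difference of two such controls. Its integrals over $W_1,\dots,W_n$ vanish, and $A_{ij}=0$ for $n<i,j\le N$ by (2.2). The two facts used in (ii) and the Cauchy–Schwarz inequality give $|\int d\,\mathcal Ad\,ds|\le C\delta^{3/2}\|d\|_2^2$. By (3.5), the gradient is strongly monotone with modulus $\nu(1-C\delta^{1/2}-C_\delta\epsilon)$. ■

The times at which a minimizer meets the bounds will move with $\theta$, and the state is not smooth at these times. We therefore fix them by a change of time. Let $\mathcal T$ be the compact convex set of all $\tau=(\tau_i^\pm)_{i\le N'}$ with

$$|\tau_i^\pm|\le B_i-1,\qquad|\tau_i^+-\tau_i^--2|\le\tfrac14 .$$

Choose increasing diffeomorphisms $\Theta_\tau$ of each interval $[-B_i,B_i]$, smooth in $(r,\tau)$. We take them equal to the identity near the end points and affine on $[-\frac32,\frac32]$, with $\Theta_\tau(\pm1)=\tau_i^\pm$. Extended by the identity, they define a diffeomorphism of $[0,L]$. For $U\in L_\infty(W)$ with $\|U\|<2$, extended by $v^0$, put

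$$\tilde R(U,\tau)=R(U\circ\Theta_\tau^{-1})\circ\Theta_\tau\in C(W).$$

**Lemma 5:** *For small $\delta$ and subsequently small $h$, the maps $\tilde R$ and $D_U\tilde R$ are of class $C^k$ in $(U,\tau)$, with $C^k$-norms at most $\kappa$.*

**Proof:** The part $R-R^1$ is affine in $v$. In the coordinates $r,r'$ its kernel is $A(s,s')-A_{ij}$ for $j\le N$ and $\delta A(s,s')$ for $j>N$. This kernel is $O(\delta)$ together with all derivatives in $r,r'$. After the substitution $\Theta_\tau$, this part and all its derivatives in $(U,\tau)$ are therefore $O(\delta)$.

For $R^1$ we transform (3.4). The kernel of $K_\epsilon$ becomes

$$\epsilon G\big(h(\Theta_\tau s-\Theta_\tau s')\big)\,\Theta_\tau'(s').$$

We have $|G^{(l)}(t)|\le C_lt^{-1/2-l}$. The difference $\Theta_\tau s-\Theta_\tau s'$ is comparable to $s-s'$, and each of its $\tau$-derivatives is $O(|s-s'|)$. Hence every $\tau$-derivative of the transformed kernel is bounded by $C_\delta|s-s'|^{-1/2}$. The same holds for $K_\epsilon^*$. It also holds for $M_\epsilon$, since $\Theta_\tau$ is the identity near $s=L$.

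The transformed operators from $L_\infty$ to $C$ thus depend smoothly on $\tau$, uniformly in $\epsilon$. The functions $\bar x,\ell^0,\ell,E$, composed with $\Theta_\tau$, are $C^k$ in $\tau$. The transformed system is $C^\infty$ in $U,X,\zeta$ and in these functions. It differs from the transformed limit system by at most $C_\delta\epsilon$, together with all derivatives in question. The implicit function theorem gives the same bound for the transformed $R^1$. ■

**Theorem 1:** *Let $\kappa$ be sufficiently small, and let $\delta,c_*,h$ be chosen as above. Then $\Pi$, $c=\nu h\delta$ and a constant $J_*$, continuous in $(\rho,E)$, form a reduction of $J_\psi$, and*

$$j\ge F_\rho-C\kappa\ \text{ on }Q',\qquad\|j-F_\rho\|_{C^k(Q)}\le C\kappa,\qquad\|j\|_{C^{k+1}(Q)}\le C. \tag{3.7}$$

*If $n=1$, $N=2$ and $E=0$, then, with $b=b_2$ and $\rho=\rho_2$,*

$$j''(\theta)=-b^2\rho\big(b\theta+g_1(\theta)\big)+g_2(\theta),\qquad\|g_1\|_{C^k(Q)}+\|g_2\|_{C^k(Q)}\le C\kappa, \tag{3.8}$$

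*where $g_1,g_2\in C(Q)$ depend continuously on $\rho\in C^k$.*

**Proof:** *Step 1: Values.* By Lemma 4, each fibre has a unique minimizer $u_\theta$, which lies in $\mathcal V$ and satisfies the inequality in (R1). The two segments in the proof of Lemma 4 (i), followed by the segment from $\tilde u$ to $u_\theta$, form the path in (R2). Its continuity will follow from Step 4.

Integrate the gradient (3.6) from $v^0$ to $v\in\mathcal V$. Each $W_i$ with $i>N$, and each $W_i'\setminus W_i$, contributes $O(\delta)$ to $J_\psi/c$. We may assume $\delta\le\kappa$, so

$$c^{-1}\big(J_\psi(v)-J_\psi(v^0)\big)=J^0(v)-J^0(v^0)+O(\kappa).$$

Put $J_*=J_\psi(v^0)+c\,(c_\rho-J^0(v^0))$. Lemma 1 gives the first assertion in (3.7), and $|j-F_\rho|\le C\kappa$ on $Q$.

*Step 2: Optimality system.* Let $\theta\in Q$ and let $v$ belong to $u_\theta$. Since $|\theta_i|<6$, the fibre constraints have Lagrange multipliers $\lambda_i$. With $\sigma_i=\lambda_i-(Am)_i$ for $i\le n$ and $\sigma_i=-(Am)_i$ otherwise, we obtain

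$$v_i=P\big(\sigma_i-\ell_i-R_i(v)\big). \tag{3.9}$$

For $i\le n$, the constraint $m_i=\theta_i$ gives $\sigma_i=\theta_i/2+O(\kappa)$. For $n<i\le N$ we have $\sigma_i=b_i\cdot\theta$ and $m_i=M_i(\sigma_i)+O(\kappa)$. By (2.1–3), $|(Am)_i|\le1$ for $i\le N$. For $i>N$ we have $|(Am)_i|\le B_i-3$. Since $-v^0\ell\ge B_i$ on $W_i'\setminus W_i$, it follows that $v=v^0$ outside $W$.

*Step 3: Junctions.* Let $\tau(\vartheta)$ have the components $\ell_i^{-1}(\sigma_i\pm1)+\vartheta$, where $\vartheta$ is small, and put $U^\vartheta=v\circ\Theta_{\tau(\vartheta)}$. Composing (3.9) with $\Theta_{\tau(\vartheta)}$ and using Lemma 5, we find

$$\|U^\vartheta-U^0\|\le C|\vartheta|+C\kappa\big(\|U^\vartheta-U^0\|+|\vartheta|\big).$$

So $\|U^\vartheta-U^0\|\le C|\vartheta|$. Another application of Lemma 5 gives

$$|R_i(v)(r+\vartheta)-R_i(v)(r)|\le C\kappa|\vartheta|\qquad\text{for }r\in\Theta_{\tau(0)}([-\tfrac32,\tfrac32]).$$

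On this interval $\ell_i+R_i(v)$ is therefore strictly increasing and uniformly Lipschitz. Outside it, the argument of $P$ in (3.9) has modulus greater than $1$. Hence there is $\tau\in\mathcal T$ such that $v_i=1$ for $r\le\tau_i^-$, $v_i=-1$ for $r\ge\tau_i^+$, and $|v_i|<1$ in between.

*Step 4: Dependence on $\theta$.* Let $U=v\circ\Theta_\tau$, and let $Z\in C[-1,1]^{N'}$ be the restriction of $\tilde R(U,\tau)$ to $|r|\le1$. Then $U_i=-\operatorname{sgn}r$ for $|r|>1$, and

$$\begin{gathered}\tau_i^\pm=\ell_i^{-1}\big(\sigma_i\pm1-Z_i(\pm1)\big),\qquad U_i=\sigma_i-\ell_i\circ\Theta_\tau-Z_i\ \text{ on }[-1,1],\\ m_i=\tau_i^++\tau_i^-+\tfrac12(\tau_i^+-\tau_i^-)\int_{-1}^1U_i\,dr\qquad(i\le N).\end{gathered} \tag{3.10}$$

For $i\le n$ we have $\ell_i(r)=r$, so $m_i-2\sigma_i$ is a smooth function of $Z_i$ alone. Thus $m_i=\theta_i$ determines $\sigma_i$. Next, $\sigma_i=b_i\cdot\theta$ determines $m_i$ for $n<i\le N$. Finally $\sigma_i=-(Am)_i$ for $i>N$.

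In this way $(\sigma,m,U,\tau)$ becomes an explicit function of $(\theta,Z)$. Its $C^k$-norm is at most $C$ for $Z$ in a small fixed ball. By Lemma 5, the equation

$$Z=\tilde R\big(U(\theta,Z),\tau(\theta,Z)\big)\big|_{|r|\le1}$$

is a contraction on this ball, and its right-hand side is $O(\kappa)$ in $C^k$. Its unique solution satisfies $\|Z\|_{C^k(Q)}\le C\kappa$. Together with the Lipschitz bound of Step 3, this shows that $\theta\mapsto u_\theta$ is Lipschitz into $C[0,T]$. This completes (R1) and (R2).

The variational inequality at $u_\theta$ now gives

$$j(\theta')-j(\theta)\ge\lambda(\theta)\cdot(\theta'-\theta)-O(|\theta'-\theta|^2).$$

Interchanging $\theta$ and $\theta'$ shows $\nabla j=\lambda$. Moreover, $\lambda_i=\sigma_i+(Am)_i$ is a $C^k$ function of $(\theta,Z)$. By (2.2–3) it equals $\partial_iF_\rho(\theta)$ at $Z=0$. This proves (3.7).

*Step 5: The second derivative.* Let $n=1$ and $N=2$. The difference quotients of $v$ with respect to $\theta$ are bounded. Let $d$ be a weak-$*$ limit of them. The derivative $R'(v)$ acts on its argument only through integral operators with at most weakly singular kernels, so it turns weak-$*$ convergence into uniform convergence. We may therefore pass to the limit in (3.9) away from the junctions. The function $D=d\circ\Theta_\tau$ vanishes for $|r|>1$, and on $[-1,1]$

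$$D_i=\sigma_i'-V_i,\qquad V=D_U\tilde R(U,\tau)D,\qquad m_i'=\tfrac12(\tau_i^+-\tau_i^-)\int_{-1}^1D_i\,dr .$$

In addition $m_1'=1$, $\sigma_2'=b$, and $\sigma_i'=-(Am')_i$ for $i>2$.

As in Step 4, these relations express $D$ as an affine function of $V$, with coefficients bounded in $C^k(Q)$. By Lemma 5, $V$ solves an affine fixed point equation whose coefficients are $O(\kappa)$ in $C^k(Q)$. Hence $\|V\|_{C^k(Q)}\le C\kappa$. By (3.10), up to terms of this size,

$$\sigma_1'=\tfrac12,\qquad m_2'=b\big(2+\rho(b\theta-Z_2(1))\big).$$

Inserting these into $j''=\sigma_1'-\frac12+2b^2-bm_2'$ gives (3.8). Both contractions depend continuously on $\rho$, and so do their solutions. ■

## 4. Application to the Parabolic Boundary Control Problem

It remains to produce (3.1) from a target. For $\mu=0$ we use the following approximation result, in which $t$ denotes the time remaining until $T$.

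**Lemma 6:** *Fix $0<a_1<a_2$, $k$, and constants $C_l$. Let $\Psi\in C^\infty(0,\infty)$ vanish on $(0,a_1]$, be constant on $[a_2,\infty)$, and satisfy $|\Psi^{(l)}|\le C_l/h$ for all $l\ge0$. For small $h$ there is $\hat q\in C_c^\infty(0,1)$, depending linearly on $\Psi$ and continuously in its supremum norm, such that*

$$e(t)=(S^*\hat q)(T-t)-G(t)\Psi(t/h)$$

*satisfies $|e|\le h$ on $(0,T]$, and $|h^le^{(l)}|\le h$ on $(0,a_2h]$ for $l\le k$.*

**Proof:** We write $O(h^\infty)$ for a quantity which is $O(h^p)$ for every $p$. Put $r=e^{-h/t}$ and $\Psi(t/h)=rf(r)$. Then $f\in C^\infty[0,1]$, and each of its derivatives is $O(1/h)$.

Let $d=\lfloor h^{-1/4}\rfloor$, and let $f_d$ be the Chebyshev partial sum of $f$ of degree $d-1$. Then $\|f_d-f\|_{C^k}=O(h^\infty)$, and

$$rf_d(r)=\sum_{i=1}^dc_ir^i\qquad\text{with}\qquad\sum|c_i|\le C^d/h .$$

Place masses $c_i$ at the points $1-\xi_i$, where $\xi_i=2\sqrt{ih}$. The series for $G$ gives

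$$\sum_ic_iG(1-\xi_i,t)=G(t)\,rf_d(r)+(\pi t)^{-1/2}\sum_{l\ne0}e^{-l^2/t}\sum_ic_ir^i\Big(\cosh\frac{l\xi_i}t-1\Big).$$

The first term differs from $G(t)\Psi(t/h)$ by $G(t)\,r\,(f_d-f)(r)$, which is $O(h^\infty)$ in the required norms. For $t\le a_2h$, the second term and its derivatives are $O(C^de^{-1/(2a_2h)})=O(h^\infty)$.

For $t\ge a_2h$ we expand the hyperbolic cosine. The inner sum becomes

$$\sum_{p\ge1}\frac{(4hl^2/t^2)^p}{(2p)!}\,(r\partial_r)^p(rf_d).$$

On $[e^{-1/a_2},1]$, the polynomial $rf_d$ differs from a constant by $O(h^\infty)$. Markov's inequality [2] bounds the derivative of a polynomial of degree $d$ on this interval by $Cd^2$ times its maximum. Hence $|(r\partial_r)^p(rf_d)|\le(Cd^2)^p\,O(h^\infty)$, uniformly in $p\ge1$. The inner sum is therefore at most

$$O(h^\infty)\cosh\big(C|l|d\sqrt h/t\big)\le O(h^\infty)\,e^{|l|/(2t)},$$

and the second term is again $O(h^\infty)$.

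Finally, $G(\xi,t)$ is smooth up to $t=0$ for $\xi<1$. For fixed $h$ we may thus replace the point masses by narrow smooth bumps, with an arbitrarily small additional error. ■

**Theorem 2:** *Assume (A1), (A2), $\nu>0$ and $\mu=0$. Let $n\ge1$, $k\ge2$, $\eta>0$, a function $F\in C^\infty(\mathbb R^n)$ and a finite set $\Sigma\subset Q$ be given. Then there are a target $q\in C^\infty[0,1]$ and a reduction of (1.1–2) such that*

(i) *$\|j-F\|_{C^k(Q)}\le\eta$, and $j\ge F-\eta$ on $Q'$;*

(ii) *$j$ and $F$ have the same Taylor polynomial of degree $k$ at each point of $\Sigma$.*

**Proof:** Choose a finite-dimensional space $\mathcal P$ of polynomials in which interpolation of $k$-jets on $\Sigma$ is uniquely solvable. Let $\mathcal I$ be the interpolation operator. Choose a polynomial $F_1$ with $\mathcal IF_1=\mathcal IF$ and $\|F_1-F\|_{C^k(Q')}\le\eta/3$. Let $\mathcal B$ be the closed ball of radius $\eta/3$ in $\mathcal P$, in the same norm.

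Powers of linear forms span the homogeneous polynomials of each degree [9]. Hence there are finitely many vectors $b_i$ with $|b_i|_1\le\frac1{24}$ such that

$$F_1(\theta)+g(\theta)=\sum_if_i(b_i\cdot\theta)\qquad(g\in\mathcal B),$$

where the univariate polynomials $f_i$ depend affinely on $g$. Let $\chi_1\in C_c^\infty(-\frac12,\frac12)$ equal $1$ on $[-\frac14,\frac14]$, and put $\rho_i=-a(\chi_1f_i)''$. For a small fixed $a>0$, condition (2.1) holds for all $g\in\mathcal B$. Moreover $F_\rho=a(F_1+g)$ on $Q'$.

By (3.1),

$$\psi_0(T-t)-\nu\ell(L)=G(t)\Psi(t/h),$$

where $\Psi$ satisfies the assumptions of Lemma 6 with $a_1=\frac12$ and $a_2=L+1$. Since $S^*1=1$, there is a smooth $\hat q$ with $S^*\hat q=\psi_0+E$ and (3.2). Put $q=\bar z(T,\cdot)-\hat q$.

Apply Theorem 1 and replace $c$ by $ac$. The reduced objective $j_g$ differs from $F_1+g$ by at most $C\kappa/a$ in $C^k(Q)$, and $j_g\ge F_1+g-C\kappa/a$ on $Q'$. This gives (i) for small $\kappa$.

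The function $\psi$ depends continuously on $g$, hence so does $j_g\in C(Q)$. The $C^{k+1}$-bound in (3.7) makes this dependence continuous in $C^k(Q)$. For small $\kappa$, the map $g\mapsto\mathcal I(F_1+g-j_g)$ therefore sends $\mathcal B$ continuously into itself. At a Brouwer fixed point we have $\mathcal Ij_g=\mathcal IF$, which is (ii). ■

**Corollary 1:** *Assume (A1), (A2), $\nu>0$ and $\mu=0$, and let $p\ge1$ be an integer. Each of the following occurs for some $q\in C^\infty[0,1]$.*

(a) *There are exactly $p$ optimal controls, and $J$ grows quadratically in $L_2$ near each of them.*

(b) *There is a unique optimal control $u_0$, and along a Lipschitz curve of admissible controls through $u_0$ the difference $J(u)-J(u_0)$ is of exact order $\|u-u_0\|_2^{2p}$.*

(c) *There is a control $u_0$ which is not locally optimal, even in $L_\infty$, although for some constant $C$*

$$J(u)\ge J(u_0)-C\|u-u_0\|_1^{2p+1}\quad\text{for all }u\in U_{ad}.$$

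(d) *A sublevel set of $J$ in $U_{ad}\subset L_2$ has the homotopy type of a prescribed finite simplicial complex.*

**Proof:** We apply Theorem 2 with small $\eta$.

(a) Take $n=1$, $k=2$, and $F\ge0$ with exactly $p$ zeros, all non-degenerate and in $(-1,1)$. Let $\Sigma$ be the set of zeros. Then $j$ has the same properties, and (R1) gives the growth.

(b) Take $F=\theta^{2p}$, $k=2p$ and $\Sigma=\{0\}$. By Taylor's formula, $j$ is comparable to $\theta^{2p}$ on $Q$. It is positive outside $Q$.

(c) Take $F=\theta^{2p+1}$, $k=2p+1$ and $\Sigma=\{0\}$. Then $j$ changes sign at $0$, and $j\ge-2|\theta|^{2p+1}$ on $Q'$. Moreover $|\Pi u|\le C\|u-u_0\|_1$.

(d) Embed the complex in $\operatorname{int}Q$, with $n$ large. Choose $F$ with regular value $0$ such that $\{F\le0\}\subset\operatorname{int}Q$ is a smooth regular neighbourhood of it. Then $\{j\le0\}$ is diffeomorphic to $\{F\le0\}$. By (R2), the set $\{J\le J_*\}$ deformation retracts onto $\{u_\theta:j(\theta)\le0\}$. ■

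**Remark:** For $p\ge2$, every sufficient condition that implies quadratic growth fails at the optimal control in (b). This includes the condition of [6]. In (c), no expansion of $J$ up to order $2p$ can detect that $u_0$ is not optimal.

If the boundary temperature is observed as well, then (3.1) can be realized without error. This allows us to prescribe $j$ on a whole interval.

**Theorem 3:** *Assume (A1), (A2), $\nu>0$ and $\mu>0$. For every $F\in C^\infty(\mathbb R)$ and $\eta>0$ there are targets $q\in C^\infty[0,1]$, $x_d\in C[0,T]$ and a reduction of (1.1–2) with $n=1$ such that*

$$j=F\ \text{ on }[-\tfrac12,\tfrac12],\qquad j\ge F-\eta\ \text{ on }[-6,6].$$

**Proof:** Let $\tilde G(t)=2\sum_{l\ge0}e^{-(l+1/2)^2\pi^2t}$. The Laplace transforms of $G$ and $\tilde G$ are $p^{-1/2}\coth p^{1/2}$ and $p^{-1/2}\tanh p^{1/2}$, so $G*\tilde G=1$. Hence every $\psi\in C^1[0,T]$ equals $S^*\hat q+K^*\omega$ with

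$$\hat q\equiv\psi(T),\qquad\omega(t)=-\int_t^T\tilde G(t'-t)\psi'(t')dt',$$

and $\omega$ is continuous. We may therefore use Theorem 1 with $E=0$. We take $n=1$, $N=2$, $b=\frac1{24}$, and choose the parameters so that it applies for both $k=2$ and $k=3$.

Let $\rho^*=-a\,(\chi_1F(\cdot/b))''$, with $a>0$ so small that $\|\rho^*\|_{C^1}\le\frac1{32}$. Fix $\chi_2\in C_c^\infty(-\frac12,-\frac14)$ with integral $1$. We seek $\rho=\rho^*+f+\alpha\chi_2$, with $(f,\alpha)$ in the closed convex set

$$\mathcal B=\{(f,\alpha)\in C^3(\mathbb R)\times\mathbb R:\ \operatorname{supp}f\subset[-b,b],\ \|f\|_{C^3}\le r_0,\ |\alpha|\le r_0\}.$$

Choose $r_0>0$ so small that, throughout $\mathcal B$, condition (2.1) holds and $|F_\rho-aF|\le a\eta/4$ on $[-6,6]$.

For small $\kappa$, the function $g(\theta)=b\theta+g_1(\theta)$ from (3.8) is a $C^3$-diffeomorphism of $[-1,1]$ onto an interval containing $[-\frac78b,\frac78b]$. It maps $[-\frac12,\frac12]$ into $[-\frac34b,\frac34b]$. Let $\chi_3\in C_c^\infty(-\frac78b,\frac78b)$ equal $1$ on the latter interval, and define

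$$\Phi_1(f,\alpha)=\chi_3\cdot\big(b^{-2}(g_2-aF'')\circ g^{-1}-\rho^*\big),\qquad\Phi_2(f,\alpha)=\alpha+b^{-1}\big(j'(0)-aF'(0)\big).$$

On $[-b,b]$ we have $\rho^*=-ab^{-2}F''(\cdot/b)$, so (3.8) gives $\|\Phi_1\|_{C^3}\le C\kappa$. Moreover,

$$F_\rho'(0)=aF'(0)-b\alpha-b\int_{-b}^0f\,d\sigma,$$

so (3.7) gives $|\Phi_2|\le br_0+C\kappa$.

Convolve $\Phi_1$ with a mollifier of small width $\vartheta$. For small $\kappa$, independently of $\vartheta$, the resulting map sends $\mathcal B$ into itself. It is continuous and compact, so Schauder's theorem provides a fixed point. At this point, (3.8) yields

$$j''=aF''+O(\vartheta)\ \text{ on }[-\tfrac12,\tfrac12],\qquad j'(0)=aF'(0).$$

Let $\vartheta\to0$, keeping $\delta,c_*,h$ fixed. A subsequence of the functions $\rho$ converges in $C^2$, and the reduced objectives converge uniformly. Theorem 1 with $k=2$ applies to the limit, for which $j-aF$ is constant on $[-\frac12,\frac12]$. For small $\kappa$, this constant has modulus at most $a\eta/2$, and $j\ge aF-a\eta/2$ on $[-6,6]$. Absorb the constant into $J_*$ and replace $c$ by $ac$. ■

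**Corollary 2:** *Assume (A1), (A2), $\nu>0$ and $\mu>0$.*

(a) *For every non-empty compact $\mathcal K\subset\mathbb R$ there are continuous targets for which the set of optimal controls is bi-Lipschitz equivalent to $\mathcal K$, in every $L_p$-norm.*

(b) *There are continuous targets for which the optimal control is unique, is the uniform limit of other strict local minimizers, and admits no growth estimate of any finite order.*

**Proof:** (a) After an affine change of variable, $\mathcal K\subset(-\frac12,\frac12)$. Choose a smooth $F\ge0$ with zero set $\mathcal K$, and take $\eta$ below its minimum on $\frac12\le|\theta|\le6$. By Theorem 3, the optimal controls are exactly the $u_\theta$ with $\theta\in\mathcal K$.

(b) Argue in the same way with $F(\theta)=e^{-1/\theta^2}(2+\sin\theta^{-4})$. Its only zero is flat, and its strict local minimizers accumulate there. ■

**Remark:** Corollary 2 holds in particular for the polynomial law $\varphi(z)=z^3$. The non-analytic behaviour enters through the control bounds: as $\theta$ varies, the junction $\tau_2^+$ moves along the target, and (3.8) transfers what it meets to $j''$. Our argument for infinite solution sets needs $\mu>0$. We do not know whether the pure terminal problem with $\nu>0$ and analytic $\varphi$ can have infinitely many optimal controls.

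## References

[1] Ahmad Ali, A.; K. Deckelnick; M. Hinze: Global minima for semilinear optimal control problems. Comput. Optim. Appl., 65 (2016) 261–288.

[2] Borwein, P.; T. Erdélyi: Polynomials and polynomial inequalities. Springer, New York 1995.

[3] Casas, E.; F. Tröltzsch: Second order optimality conditions and their role in PDE control. Jahresber. Dtsch. Math.-Ver., 117 (2015) 3–44.

[4] Christof, C.; D. Hafemeyer: On the nonuniqueness and instability of solutions of tracking-type optimal control problems. Math. Control Relat. Fields, 12 (2022) 421–431.

[5] Colin de Verdière, Y.: Construction de laplaciens dont une partie finie du spectre est donnée. Ann. Sci. École Norm. Sup., 20 (1987) 599–615.

[6] Goldberg, H.; F. Tröltzsch: Second order optimality conditions for a class of control problems governed by non-linear integral equations with application to parabolic boundary control. Optimization, 20 (1989) 687–698.

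[7] Micu, S.; E. Zuazua: On the lack of null-controllability of the heat equation on the half-line. Trans. Amer. Math. Soc., 353 (2001) 1635–1659.

[8] Pighin, D.: Nonuniqueness of minimizers for semilinear optimal control problems. J. Eur. Math. Soc., 25 (2023) 2127–2162.

[9] Pinkus, A.: Approximation theory of the MLP model in neural networks. Acta Numerica, 8 (1999) 143–195.

[10] Poláčik, P.: Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. J. Differential Equations, 89 (1991) 244–271.

[11] Tröltzsch, F.: Optimal control of partial differential equations: theory, methods and applications. American Mathematical Society, Providence 2010.
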